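\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The Trapping Redundancy Bound: Counterexamples and a Short Proof of a Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of L\"andner, Hehn, Milenkovic, and Huber on the $(a,b)$ trapping redundancy of a binary $[n,k,d]$ code draws two conclusions from a Local Lemma condition on an integer $m$: some $m$ dual codewords avoid the forbidden trapping sets, and the trapping redundancy is at most $m+n-k-1$. We show that both are false as stated. When the dependence number in the condition is replaced by $\binom{n}{a}$, both follow from a union bound, for all $a<d$ and with the better bound $\max\{m,n-k\}$. The proof multiplies a parity-check matrix by a random invertible matrix, so that the rank never has to be repaired. Under the original hypotheses, we deduce the original redundancy bound whenever $2(b-1)\leq(a-1)^2(n-k)$. For $a\geq2$ and larger $b$ that bound remains undecided, but extending it to $b\leq30(a-1)^2(n-k)$ for any one $a\geq 2$ would improve the asymptotic rate in the binary Gilbert--Varshamov bound.
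\end{abstract}
\textbf{Index Terms} Gilbert--Varshamov Bound, Hamming Codes, Redundant Parity-Check Matrices, Trapping Redundancy, Trapping Sets.

\section{Introduction}

An iterative decoder can stall on an error pattern that involves few variables and violates few checks~\cite{richardson}. Whether such trapping sets occur depends on the parity-check matrix, and enough dependent rows will remove those of size below the minimum distance. Building on the stopping redundancy of~\cite{sv}, L\"andner, Hehn, Milenkovic, and Huber~\cite{lhmh} called the least sufficient number of rows the \emph{trapping redundancy}, and bounded it by means of the Lov\'asz Local Lemma (LLL). Tsunoda and Fujiwara~\cite{tf} observed that the argument verifies pairwise independence where the lemma needs mutual independence. They expected the bound to hold nonetheless, at least for most codes of interest. They also proved a different and usually much better bound, by sampling dual codewords, computing the expected rank with Gaussian binomial coefficients, and appending rows to correct the sample. Theirs is the closest earlier work, and the simplest rigorous treatment known to us.

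The main theorem of~\cite{lhmh} cannot be proved at full strength, because it is false. We therefore do three things. First, we prove a corrected version in a few lines, with no LLL, no rank distribution, and no correction step. From it we recover the redundancy bound of~\cite{lhmh} under its original hypotheses, provided that $2(b-1)\leq(a-1)^2(n-k)$. This covers the regime $b<a$ that motivates~\cite{lhmh}. Second, we give counterexamples, which appear to be new: the redundancy bound fails for $a=1$ and every $b\geq3$, and the probabilistic claim behind it fails for every pair $(a,b)$. Third, we address the case left undecided, the redundancy bound for $a\geq2$ and large $b$. Widening our range of $b$ by a certain absolute constant factor would produce binary codes whose asymptotic rate exceeds the Gilbert--Varshamov (GV) bound.

Section~\ref{sec:def} fixes notation and states the claims under study. Section~\ref{sec:main} gives the two short proofs and the Hamming code counterexamples. Section~\ref{sec:comp}, on which those proofs do not depend, tests the bounds on the Margulis code and on random codes. Section~\ref{sec:concl} concludes.

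\section{Definitions and Background}\label{sec:def}

We recall the relevant notions in terms of syndromes, and then state the theorem of~\cite{lhmh}.

\subsection{Trapping Sets and Syndromes}

Throughout, $\C$ is a binary linear $[n,k,d]$ code with $k\geq1$ and redundancy $r=n-k$, and $a,b,m$ are positive integers. A parity-check matrix of $\C$ is any matrix whose rows span $\C^\perp$; the rows may be dependent.

\begin{definition}
An $(a,s)$ \emph{trapping set} of a binary matrix $H$ is a set of $a$ columns on which exactly $s$ rows have odd weight. We call $H$ \emph{$(a,b)$-good} if it has no $(a,s)$ trapping set with $0\leq s<b$, that is, if $\wt(Hx)\geq b$ for every vector $x$ of weight $a$.
\end{definition}

\begin{definition}
For $a<d$, the \emph{trapping redundancy} $T_{a,b}(\C)$ is the least number of rows in an $(a,b)$-good parity-check matrix of $\C$.
\end{definition}

The definition in~\cite{lhmh} forbids only $1\leq s<b$. The two agree, since a parity-check matrix has no $(a,0)$ trapping set when $a<d$.

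\subsection{The Local Lemma Bound}

Write
\[
N=\binom{n}{a},\qquad D=\binom{n}{a}-\binom{n-a}{a},\qquad p_t=2^{-t}\sum_{j=0}^{b-1}\binom{t}{j}.
\]
Thus $p_t$ is the probability of fewer than $b$ heads in $t$ fair coin tosses, and is nonincreasing in $t$. Since $D$ counts the $a$-sets that meet a given $a$-set,
\begin{equation}\label{eq:D}
\frac{a}{n}\,N=\binom{n-1}{a-1}\leq D\leq a\,n^{a-1}.
\end{equation}
Theorem~3.4 of~\cite{lhmh} assumes
\begin{equation}\label{eq:hyp}
d\geq2a+1,\qquad b\leq m,\qquad \e\,D\,p_m\leq1,
\end{equation}
and makes two claims:
\begin{itemize}
\item[(A)] a matrix of $m$ independent, uniformly random words of $\C^\perp$ is $(a,b)$-good with positive probability;
\item[(B)] $T_{a,b}(\C)\leq m+r-1$.
\end{itemize}

\section{The Trapping Redundancy: A Change-of-Basis Approach}\label{sec:main}

We first prove both claims with $N$ in place of $\e D$. We then return to hypothesis~\eqref{eq:hyp}, and finally show that it cannot suffice by itself.

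\subsection{The Corrected Bound}

\begin{theorem}\label{thm:main}
Let $1\leq a\leq d-1$. If $Np_m\leq1$, then (A) holds, and
\[
T_{a,b}(\C)\leq\max\{m,r\}\leq m+r-1.
\]
\end{theorem}

\begin{IEEEproof}
Note that $N\geq2$, so $p_m<1$. Put $M=\max\{m,r\}$. Let $H$ consist of a basis of $\C^\perp$ and $M-r$ zero rows, and let $G$ be a uniformly random invertible $M\times M$ binary matrix. Then $GH$ is always a parity-check matrix of $\C$. If $\wt(x)=a$, then $Hx\neq0$, so $GHx$ is uniform on the nonzero vectors of $\F^M$. Therefore
\[
P\{\wt(GHx)<b\}=\frac{2^Mp_M-1}{2^M-1}<p_M\leq\frac1N.
\]
There are $N$ such vectors $x$, so some $GH$ is $(a,b)$-good.

For (A), each $x$ of weight $a$ lies outside $\C$, so its inner products with $m$ random dual words are independent fair bits. Each of the $N$ bad events thus has probability $p_m$. They all contain the zero matrix, so their union has probability strictly less than $Np_m\leq1$.
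\end{IEEEproof}

The counting is the familiar one behind the GV bound~\cite{gilbert,varshamov}, and the view of redundant checks as an encoding of the syndrome appears in~\cite{alb}. The saving over~\cite{lhmh} and~\cite{tf} comes from sampling only matrices that already have the right row space.

The hypothesis of the high-probability result~\cite[Theorem~3.6]{lhmh} implies $Np_m\leq\epsilon<1$. The proof above then gives success probability greater than $1-\epsilon$ in (A), so that result holds as stated.

\textbf{Remark:} The bound of~\cite[Theorem~3.1]{tf} treats all weights $1,\ldots,a$ at once. It equals $\min_t\{t+\lfloor X_t+Y_t\rfloor\}$, where, for $t$ random dual words, $X_t$ is the expected total amount by which the syndrome weights fall short of $b$, and $Y_t\geq\max\{0,r-t\}$ is the expected rank defect. For $t\geq r$, the matrix $GH$ with $t$ rows has no rank defect, and its expected shortfall is at most $X_t$ because the zero syndrome is excluded. Appending one row per unit of shortfall, as in~\cite{tf}, gives the bound $\min_{t\geq r}\{t+\lfloor X_t\rfloor\}$. Since $X_t$ is nonincreasing, this implies their theorem without computing $Y_t$.

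\subsection{The Bound under the Original Hypothesis}

In~\cite{lhmh}, the last $r-1$ rows serve only to restore the rank. In Theorem~\ref{thm:main} they also add weight to the syndromes, and this makes up for the gap between $\e D$ and $N$ over a wide range of $b$.

\begin{theorem}\label{thm:orig}
If~\eqref{eq:hyp} holds and $2(b-1)\leq(a-1)^2r$, then $T_{a,b}(\C)\leq m+r-1$.
\end{theorem}

Since $r\geq d-1\geq2a$ by the Singleton bound, the extra condition holds whenever $b\leq a$. It holds for all $b\leq r/2+1$ if $a\geq2$, and for all $b\leq2r+1$ if $a\geq3$.

\begin{IEEEproof}
Put $\beta=b-1$ and $\lambda_t=p_{t-1}/p_t$ for $t>\beta$. We use two standard facts:
\[
2(1-\beta/t)\leq\lambda_t\leq2,\qquad \lambda_t\leq\lambda_{t+1}.
\]
The first follows from $\binom{t-1}{j}=(1-j/t)\binom{t}{j}$. For the second, Pascal's rule gives $1/\lambda_{t+1}=1-\frac12\binom{t}{\beta}\big/\sum_{j\leq\beta}\binom{t}{j}$, and each ratio $\binom{t}{j}/\binom{t}{\beta}$ with $j\leq\beta$ is nonincreasing for $t\geq\beta$.

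Let $y=n/a$. Vectors of weight $a$ have distinct syndromes, so $y^a\leq N\leq2^r$. By~\eqref{eq:D} and~\eqref{eq:hyp},
\[
p_m<\frac{y}{2N}\leq\frac12=p_{2\beta+1}.
\]
Hence $s=m-2\beta$ is at least $2$, and $\lambda=\lambda_m$ satisfies $1+s/m\leq\lambda\leq2$.

By Theorem~\ref{thm:main}, it is enough to show that $Np_{m+r-1}\leq1$. Suppose not. Then $1<Np_m\lambda^{1-r}<y\lambda^{-r}$, so $\lambda^r<y$. This has two consequences. First,
\[
1+as/m\leq\lambda^a<y^{a/r}\leq2,
\]
so $as<m$, that is, $(a-1)s<2\beta$. Second,
\[
\lambda^{s-1}\geq\frac{p_{2\beta+1}}{p_m}>\frac Ny\geq y^{a-1}\geq\lambda^{(a-1)r},
\]
so $s>(a-1)r$. Together they give $(a-1)^2r<2\beta$, contrary to assumption.
\end{IEEEproof}

\subsection{Counterexamples from Hamming Codes}

For $a=1$ we have $D=1$, so the value of $m$ allowed by~\eqref{eq:hyp} does not grow with the code. This refutes both claims.

\begin{proposition}\label{prop:ham}
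Let $a=1$.
\begin{enumerate}
\item For the $[7,4,3]$ Hamming code with $b=1$ and $m=2$, hypothesis~\eqref{eq:hyp} holds and (A) fails.
\item Let $b\geq3$ and $\e p_m\leq1$. For every Hamming code of redundancy $r>2^{m-1}-m$, hypothesis~\eqref{eq:hyp} holds and (B) fails. One instance is $b=3$, $m=6$, $r=27$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Here $\e Dp_2=\e/4<1$. Let $H$ have the seven nonzero vectors of $\F^3$ as columns. Any two dual words form a matrix $GH$ with $G$ of size $2\times3$. The kernel of $G$ contains a column of $H$, so $GH$ has a zero column and is not $(1,1)$-good.

2) We have $d=3$, and $p_m<1$ forces $b\leq m$, so~\eqref{eq:hyp} holds. Suppose that (B) holds. After padding with zero rows, there is a $(1,b)$-good parity-check matrix with exactly $M=m+r-1$ rows. It has rank $r$, and its $2^r-1$ columns are distinct and nonzero. They are therefore all the nonzero words of a linear code of length $M$, dimension $r$, and minimum distance at least $3$. The sphere-packing bound gives $2^r(M+1)\leq2^M$, that is, $m+r\leq2^{m-1}$, a contradiction. In the stated instance, $\e p_6=22\e/64<1$ and $27>2^5-6$.
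\end{IEEEproof}

For $a=1$ and $b\leq2$, claim (B) is true. Appending to a basis of $\C^\perp$ the sum of its rows makes every syndrome weight even, so $T_{1,b}(\C)\leq r+1$, while~\eqref{eq:hyp} forces $m\geq2$. This settles (B) for $a=1$.

\section{Trapping Redundancy: Tightness of the Bounds}\label{sec:comp}

We now compare the results with the numerical values in~\cite{lhmh}, and examine how far their hypotheses can be relaxed.

\subsection{The $[2640,1320]$ Margulis Code}

For $b=5$ and $a=6,8,12,14$, the bounds listed in~\cite[Table~I]{lhmh} under~\eqref{eq:hyp} are $1394$, $1413$, $1448$, and $1464$. They rely on the estimate $d\approx40$. For these parameters $N<2^{168}$ and $p_{1320}<2^{44-1320}$. Assuming only $d>14$, Theorem~\ref{thm:main} gives $T_{a,5}(\C)\leq1320$, which is optimal since $r=1320$. These exact values were first obtained in~\cite{tf}.

\subsection{Random Codes}

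For a random code, a good matrix gives large weight to almost every syndrome, and not merely to those of the errors of weight $a$. One can then extract a code of minimum distance $b$ from it.

\begin{lemma}\label{lem:rand}
Fix $a\geq1$ and $c>0$. For every sufficiently large integer $L$, and all positive integers $b$ and $M\leq cL$, there is a code $\C$ with $n=2^L$, $r=2aL+2$, and $d\geq2a+1$ that has the following property. If some $M$ words of $\C^\perp$ form an $(a,b)$-good matrix, then there is a binary linear code of length $M$, minimum distance at least $b$, and dimension at least $aL-O(\log L)$. The implied constant depends only on $a$ and $c$.
\end{lemma}

\begin{IEEEproof}
Let $\C$ be the kernel of a uniformly random $r\times n$ matrix $H$. The probability that $d\leq2a$ is at most $n^{2a}2^{-r}=1/4$, and the probability that $H$ has rank below $r$ is at most $2^{r-n}\leq1/4$.

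Fix $K=Mr+2$ disjoint blocks of $\lfloor n/K\rfloor$ columns, and put $Q=\binom{\lfloor n/K\rfloor}{a}$. Since $K=O(L^2)$, we have $\log_2Q\geq aL-O(\log L)$. For an $M\times r$ matrix $G$, let
\[
B_G=\{v\in\F^r:\wt(Gv)<b\},
\]
and call $G$ \emph{weak} if $Q|B_G|\geq2^{r+1}$.

Fix a weak $G$. Within one block, the $Q$ sums of $a$ distinct columns are uniform and pairwise independent, because two distinct nonzero binary vectors are linearly independent. The number of these sums in $B_G$ has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/2$. The blocks are independent, so $GH$ is $(a,b)$-good with probability at most $2^{-K}$. The probability that this happens for some weak $G$ is thus at most $2^{Mr-K}=1/4$. Choose $H$ avoiding all three exceptional events.

Any $(a,b)$-good matrix of $M$ dual words now equals $GH$ for a matrix $G$ that is not weak. As in the greedy proof of the GV bound, take a subspace $U\subseteq\F^r$ maximal subject to $U\cap B_G=\{0\}$. Every coset of $U$ meets $B_G$, since otherwise it could be adjoined to $U$. Hence $|U|\geq2^r/|B_G|>Q/2$. Every nonzero $u\in U$ has $\wt(Gu)\geq b$, so $G$ is injective on $U$, and $GU$ is the required code.
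\end{IEEEproof}

A first consequence is that the factor $N$ in Theorem~\ref{thm:main} has the right exponent for claim (A).

\begin{corollary}\label{cor:A}
Fix $a,b\geq1$ and $0<\eta<1$. There are arbitrarily long codes with $d\geq2a+1$, and integers $m\geq b$ with $n^{a-\eta}p_m\leq1$, for which (A) fails. In particular, there is no pair $(a,b)$ for which~\eqref{eq:hyp} always implies (A).
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:rand} with $M=m=\lceil(a-\eta/2)L\rceil$ and $L$ large. Then $n^{a-\eta}p_m\leq(m+1)^{b-1}2^{-\eta L/2}\leq1$. A code of length $m$ cannot have dimension $aL-O(\log L)$, so (A) fails. Finally, $\e D\leq n^{a-\eta}$ for large $n$, by~\eqref{eq:D}.
\end{IEEEproof}

A second consequence concerns the restriction on $b$ in Theorem~\ref{thm:orig}. Let $\mathrm{H}_2$ be the binary entropy function. Whether binary codes of relative distance $\delta\in(0,1/2)$ can have asymptotic rate above the GV rate $1-\mathrm{H}_2(\delta)$ is a long-standing problem, and to our knowledge it is still open. The improvements in~\cite{jv,saglam} multiply the code size by a factor linear in the length, which leaves the asymptotic rate unchanged.

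\begin{theorem}\label{thm:gv}
Fix $a\geq2$. Suppose that~\eqref{eq:hyp} implies (B) for all codes and all $b\leq30(a-1)^2r$. Then there are constants $\delta\in(0,1/2)$ and $R>1-\mathrm{H}_2(\delta)$, and binary linear codes of length tending to infinity, with relative distance at least $\delta-o(1)$ and rate at least $R-o(1)$.
\end{theorem}

\begin{IEEEproof}
Let $L\to\infty$, with $n=2^L$ and $r=2aL+2$. Set
\[
h=a-\frac34,\qquad \sigma=8ah,\qquad \mu=\frac{32a^2h}{\ln2},\qquad m=\lfloor\mu L\rfloor,\qquad b=\Big\lfloor\frac{(\mu-\sigma)L}{2}\Big\rfloor.
\]
Here $\mu>\sigma$. Since $ah\leq\frac52(a-1)^2$, we have $b\leq\mu r/(4a)\leq30(a-1)^2r$. Hoeffding's inequality~\cite{hoeffding} states that $p_m\leq\exp(-(m-2b)^2/(2m))$ for $2b\leq m$. As $\sigma^2/(2\mu)=h\ln2$, it gives $p_m\leq2^{-(h-o(1))L}$. Because $h>a-1$, inequality~\eqref{eq:D} shows that $\e Dp_m\leq1$ for large $L$.

Take the code of Lemma~\ref{lem:rand} with $M=m+r-1$. It satisfies~\eqref{eq:hyp}, so by supposition it has an $(a,b)$-good parity-check matrix with $M$ rows, padded if necessary. The lemma then yields codes of length $M=(\mu+2a)L+O(1)$ with the asserted distance and rate, where
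\[
R=\frac{a}{\mu+2a},\qquad \delta=\frac{1-\xi}{2},\qquad \xi=\frac{\sigma+2a}{\mu+2a}<\Big(1+\frac1{4h}\Big)\frac{\ln2}{4a}<\frac1{4a}.
\]
It remains to compare $R$ with the GV rate. We have
\[
1-\mathrm{H}_2(\delta)=\frac1{\ln2}\sum_{j\geq1}\frac{\xi^{2j}}{2j(2j-1)}\leq\frac{\xi^2}{2(1-\xi^2)\ln2}.
\]
Using $h\geq5/4$, we obtain
\[
(\mu+2a)\big(1-\mathrm{H}_2(\delta)\big)\leq\frac{(\sigma+2a)^2}{2\mu(1-\xi^2)\ln2}
=\frac{h+\frac12+\frac1{16h}}{1-\xi^2}\leq\frac{a-\frac15}{1-\frac1{16a^2}}<a.
\]
Thus $R>1-\mathrm{H}_2(\delta)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Both claims of the LLL theorem on trapping redundancy are false in general. With $\binom na$ in place of $\e D$, both hold for every $a<d$, and a random change of basis gives the bound $\max\{m,n-k\}$ directly. Under the original hypotheses, the bound $m+n-k-1$ holds when $2(b-1)\leq(a-1)^2(n-k)$, and for $a=1$ it holds for all codes exactly when $b\leq2$. For $a\geq2$ and unrestricted $b$ we have neither a proof nor a counterexample, and a proof would improve the binary GV rate.

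\end{document}
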